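# Repeated access and the cost of precision for exact Gaussian observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Blocks of $k$ exact Gaussian measurements send finite messages, in a prescribed order, about a uniform point of an $n$-dimensional ball or sphere, where $k<n$. Each block may be consulted $p$ times. For fixed $n,k,p$ and fixed success probability, we prove that reaching accuracy $\epsilon$ in a bounded number of turns requires $\big(n+\frac1p\binom{n-k+1}{2}-o(1)\big)\log_2(1/\epsilon)$ bits. Gaussian elimination with iterative refinement attains this coefficient on the ball, and approaches it on the sphere as the number of turns grows. On the ball, we also find the exact coefficient for $p$ rounds on a square system, for every partition of its rows.

For the spherical cube prior in large dimension $d$, take blocks of $\lfloor(d-1)/16\rfloor$ rows and messages with $\exp(Ad^2)$ values, with $A$ fixed. The most information that $t$ turns can reveal then has order $dt\min\{p,d\}$, provided $p\le t$ and $400\le t\le e^{\sqrt d}$.

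## 1 Introduction

A block of exact linear observations is not used up by one finite message. Once other blocks have improved the estimate of the signal, the same rows can be applied to the new error, and whatever was said about those rows need not be said again. This paper determines how much such reuse can save.

Let $S\in\mathbb R^d$ be a random signal. Block $i$ consists of a standard Gaussian $k\times d$ matrix $X_i$ and the exact labels $X_iS$. In each of $t$ turns, a prescribed block sends a finite message that may depend on its data and on all earlier messages. The *length* of the protocol is the logarithm of its number of transcripts. Section 2 gives the precise model.

Our starting point is Theorem 3.2 of [12]. There $k=\lfloor(d-1)/16\rfloor$, the prior is the image of a uniform cube under a spherical chart, and every turn uses a new block. Messages with $\exp(Ad^2)$ values then reveal $O_A(dt)$ nats about $S$. We ask for the best coefficient of the message length in such a bound, and for what replaces it when a block may be consulted $p$ times.

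Let $n$ be the dimension of the prior: $n=d$ for the unit ball, and $n=d-1$ for the sphere and the cube prior. For $1\le k<n$, put

$$r=n-k,\qquad \kappa_p=n+\frac{r(r+1)}{2p},\qquad L=\log(1/\epsilon).\tag{1}$$

Theorem 3.1 shows that the information in a transcript is at most $n/\kappa_p$ times its entropy, up to an explicit error for each turn. In particular, fix $d,k,p$ and a positive success probability. A protocol with $o(L/\log L)$ turns and accuracy $\epsilon$ must have length at least $(\kappa_p-o(1))L$.

This coefficient is exact for every $n,k,p$. On the ball, Theorem 4.1 attains length $\kappa_pL+O(1)$ with $r+1$ blocks. For the two spherical priors, it approaches the same coefficient as the number of turns increases. Thus the $n$ coordinates of the answer are paid for in full, while the cost of the triangular system used to find them is divided by exactly $p$.

The coefficient can be larger when there are no spare equations. Suppose exactly $d$ rows are divided into blocks of sizes $k_1,\dots,k_s$, which speak in order for $p$ rounds. For the ball prior and fixed parameters, Theorem 5.1 shows that the least length is

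$$\Big(d+\frac1p\sum_{i<l}k_ik_l\Big)L+O(\log L).\tag{2}$$

For two parties with $d/2$ equations each, the coefficient is $d+d^2/(4p)$.

Finally, we return to the parameters of [12]. For large $d$, $p\le t$, and $400\le t\le e^{\sqrt d}$, Theorem 6.1 shows that the largest possible information has order $dt\min\{p,d\}$. In this range the bound $O_A(dt)$ survives exactly when $p$ is bounded. With unrestricted reuse and $t\le d$, information grows like $dt^2$.

### 1.1 Why a block is charged at every use

The protocol behind (1) performs Gaussian elimination once, at precision $\epsilon^{1/p}$. This publishes $r+(r-1)+\dots+1$ coefficients. The same approximate triangular system is then applied to $p$ successive residuals.

The lower bound recovers this count from the posterior. For each integer $j$ with $k\le j<n$, we subtract from the information the logarithm of the largest cell mass divided by the $j$th power of the cell's scale. The corrected quantity keeps a fraction $1-j/n$ of the information, and these fractions add to $r(r+1)/(2n)$.

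The $r$ corrections may select $r$ different scales. Even so, one mixed projection moment controls their total increase in a turn. The bound is the information that the transcript holds about the speaker's matrix, given the signal. A block consulted $p$ times is charged for that information at most $p$ times.

Reuse creates a further difficulty. Given the earlier messages, the speaker's matrix is neither Gaussian nor independent of the signal. We handle this by comparing the actual run with one in which that block has artificial labels.

### 1.2 Earlier work and cited inputs

Sharan, Sidford, and Valiant [14] proved a memory–sample tradeoff for Gaussian regression with small noise, using independent signal copies and successive orthogonalization. The papers [12, 13] treat exact labels. These bounds concern observations that are read once, and they do not identify leading constants. We take three devices from [12]:

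- the maximal-cell correction of its Section 13, used there with one exponent;
- division of the posterior by its correction, as in its Lemma 12.5;
- the Fatou argument for projection densities in its Lemma 13.3.

Among communication bounds, Abelson [1] counted the real-valued messages of smooth protocols. Dagan, Kur, and Shamir [5] obtained bounds quadratic in the dimension at constant accuracy. Vempala, Wang, and Woodruff [15] and Ghadiri et al. [8] studied linear systems and regression for worst-case inputs of bounded bit length. The latter paper also uses rounded iterations to reach high accuracy. We know of no earlier lower bound that determines how the coefficient of $\log(1/\epsilon)$ depends on the number of rounds.

Our protocols are rounded forms of classical methods. Iterative refinement is due to Wilkinson [17] and Moler [11], and Dixon [7] gave its $p$-adic counterpart. The product form of transcript probabilities is standard [3, 4]. Lemma 2.3 is a likelihood-ratio version of the principle that public discussion does not increase the dependence between two parties' data [2, 10]. The two geometric inputs are the projection theorem for measures of finite energy [9] and an inequality of Dann, Paouris, and Pivovarov [6]. Each is stated where it is used.

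### 1.3 Order of the proofs

Sections 2 and 3 prove the main lower bound, and Section 4 constructs the matching protocols. Section 5 treats square systems and does not use Section 3. Section 6 proves the growth law and applies the lower bound to learners that make several passes.

## 2 Protocols, priors, and likelihood ratios

Logarithms are natural unless a base is shown. Constants $C,c>0$ are absolute unless stated otherwise. The volume of the unit ball of $\mathbb R^d$ is $\omega_d\le(2\pi e/d)^{d/2}$.

The prior $\mu$ is a Borel probability on the closed unit ball of $\mathbb R^d$. For an integer $n\le d$, we assume

$$\mu(B(x,R))\le(5R)^n\qquad(x\in\mathbb R^d,\ R>0).\tag{3}$$

Uniform measure on the ball satisfies (3) with $n=d$. Uniform measure on the sphere satisfies it with $n=d-1$ [12, Lemma 2.3]. So does the *cube prior*, which is the law of $(Z,\sqrt{1-\|Z\|^2})$ for $Z$ uniform in $[-1/(2\sqrt n),1/(2\sqrt n))^n$. Indeed, projection onto the first $n$ coordinates bounds the mass of $B(x,R)$ by $n^{n/2}\omega_nR^n$.

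Draw $S\sim\mu$ and, independently, standard Gaussian matrices $X_1,\dots,X_s$ of sizes $k_i\times d$, where $1\le k_i<n$. Put $Y_i=X_iS$. A protocol has a fixed schedule $i_1,\dots,i_t$, with $t\ge1$. At turn $\tau$, a message $W_\tau$ in a finite alphabet is drawn from an everywhere-defined Borel kernel of $(X_{i_\tau},Y_{i_\tau},\Pi_{\tau-1})$. Here $\Pi_\tau=(W_1,\dots,W_\tau)$.

The estimate $\widehat S$ is a function of $\Pi_t$, and the success event is
$$\Omega=\{\|\widehat S-S\|\le\epsilon\}.$$
Let $N$ be the number of values of $\Pi_t$ that have positive probability. The length is $\log N$. In statements about success probability, any further randomness independent of the data can be fixed by averaging.

**The product structure.** For a transcript $\pi$ of $\tau$ turns, let $\alpha_{i,\pi}(X,y)$ be the product of the kernel probabilities of the messages that block $i$ sends in $\pi$. Write $\mathbb E_X$ for integration over a standard Gaussian matrix, and put
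$$a_{i,\pi}(z)=\mathbb E_X\,\alpha_{i,\pi}(X,Xz),\qquad b_{i,\pi}=\prod_{l\ne i}a_{l,\pi},\qquad P_\pi=\mathbb P(\Pi_\tau=\pi).$$
The protocol can be run on arbitrary data, consistent or not. Summing over all strings of $\tau$ messages therefore gives

$$\sum_\pi\prod_i\alpha_{i,\pi}(X_i,y_i)=1,\qquad \sum_\pi\alpha_{i,\pi}(X,y)\,b_{i,\pi}(z)=1\tag{4}$$

for all values of the arguments. The joint law of $(S,X_i,\Pi_\tau)$ is described by

$$\mathbb E\,F(S,X_i,\Pi_\tau)=\sum_\pi\mathbb E_X\int F(z,X,\pi)\,\alpha_{i,\pi}(X,Xz)\,b_{i,\pi}(z)\,\mu(dz).\tag{5}$$

When $P_\pi>0$, the posterior is $\nu_\pi=\ell_\pi\mu$, where $\ell_\pi=a_{i,\pi}b_{i,\pi}/P_\pi\le1/P_\pi$. Define
$$\imath_\tau=\log\ell_{\Pi_\tau}(S),\qquad D_{i,\tau}=\log\frac{\alpha_{i,\Pi_\tau}(X_i,Y_i)}{a_{i,\Pi_\tau}(S)}.$$
Their means are $I(S;\Pi_\tau)$ and $I(X_i;\Pi_\tau\mid S)$. Given $(S,\Pi_\tau)$, the matrices are independent, and $X_i$ has density $e^{D_{i,\tau}}$ relative to Gaussian measure.

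**Error convention.** We compare these random variables before taking expectations, so that the leading constant does not depend on the success probability. Put
$$h=d+\log(2+H(\Pi_t)).$$
The notation $U\le V+\mathcal E(m)$ means $\mathbb E(U-V)_+\le Cmh$. Such inequalities can be added. We say that one holds *on $\Omega$* if this bound holds with $\mathbf 1_\Omega$ inside the expectation. If $U,V$ are constants and $\mathbb P(\Omega)\ge\gamma$, an inequality on $\Omega$ gives $U\le V+Cmh/\gamma$.

**Lemma 2.1 (Selecting a ratio).** *Let $\Lambda_0,\Lambda_1,\dots$ be nonnegative random variables of mean at most one. Let $J$ be any random index with $J\le C(d+\log(1/P_{\Pi_\tau}))$ for some fixed $\tau\le t$. Then*
$$\log\Lambda_J\le\mathcal E(1).\tag{6}$$

*Proof.* The variable $\Lambda=\sum_u\Lambda_u/((u+1)(u+2))$ has mean at most one, and $\Lambda_J\le(J+2)^2\Lambda$. Since $\log^+x\le x$, Jensen's inequality gives $\mathbb E\log^+\Lambda_J\le1+2\log(2+\mathbb EJ)$. Finally, $\mathbb EJ\le C(d+H(\Pi_t))$. ∎

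We also apply (6) to a single variable of mean at most one.

**Lemma 2.2 (The transcript budget).** *If every block is used at most $p$ times, then*
$$\frac1p\sum_{\tau=1}^tD_{i_\tau,\tau}+\imath_t\le\log\frac1{P_{\Pi_t}}+\mathcal E(1).\tag{7}$$
*Moreover,*
$$\log\frac1{P_{\Pi_t}}\le\log N+\mathcal E(1),\tag{8}$$
$$n\log\frac1{5\epsilon}\le\imath_t+\mathcal E(1)\quad\text{on }\Omega.\tag{9}$$

*Proof.* Fix $1\le v\le p$. Let $\tau(i)$ be the time of the $v$th use of block $i$, or zero if there is none; note that $D_{i,0}=0$. Given $(S,\Pi_t)$, both $\exp\sum_iD_{i,\tau(i)}$ and $\exp\sum_iD_{i,t}$ are probability densities for the matrices, and the second is the true one. The ratio of the first to the second thus has mean at most one. Also,
$$\sum_iD_{i,t}+\imath_t=\log\frac{\prod_i\alpha_{i,\Pi_t}(X_i,Y_i)}{P_{\Pi_t}}\le\log\frac1{P_{\Pi_t}}.$$
Apply (6) and average over $v$ to obtain (7).

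For (8), use $\mathbb E[1/P_{\Pi_t}]=N$. For (9), use
$$\mathbb E[\mathbf 1_\Omega e^{-\imath_t}]\le\sum_\pi P_\pi\,\mu(B(\widehat S(\pi),\epsilon))\le(5\epsilon)^n.\qquad∎$$

**Cells and projection densities.** Put $R_u=2^{1-u}$ for integers $u\ge0$. The only cell of level zero is the unit ball. For $u\ge1$, the cells are its nonempty intersections with a grid of half-open cubes of side $R_u/\sqrt d$. A level-$u$ cell has diameter at most $R_u$. Write $Q_u(z)$ for the one containing $z$. Fix a point $c_Q$ in each cell $Q$, with $c_Q=0$ at level zero.

For a finite measure $\lambda\ll\mu$ and a matrix $X$ with $k<n$ rows, define the jointly Borel function
$$g_\lambda(X,y)=\liminf_{m\to\infty}\,(m/2)^k\,\lambda\{z:\|Xz-y\|_\infty\le1/m\}.$$
By (3), the energy $\iint\|z-z'\|^{-k}\,d\mu\,d\mu$ is finite. A compactly supported measure with this property has an absolutely continuous projection onto almost every $k$-dimensional subspace [9, Theorem 9.7]. By Lebesgue differentiation, $g_\lambda(X,\cdot)$ is therefore a density of the image of $\lambda$ for almost every $X$. For such $X$, we have $0<g_\lambda(X,Xz)<\infty$ for $\lambda$-almost every $z$, and

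$$\int\frac{F(Xz)}{g_\lambda(X,Xz)}\,\lambda(dz)\le\int F(y)\,dy\qquad(F\ge0).\tag{10}$$

For a level-$u$ cell $Q$, let $q_Q(X,\cdot)$ be the density of $N(Xc_Q,R_u^2I)$. This is the law of the artificial labels. Put
$$\tilde a_{i,\pi}(Q)=\mathbb E_X\int\alpha_{i,\pi}(X,y)\,q_Q(X,y)\,dy.$$
The next lemma takes the place of the assumption that a block is fresh.

**Lemma 2.3 (Comparison with artificial labels).** *Fix a block $i$, a level $u$, and a time $\tau$. Let $\tau'=\tau$, or let $\tau'=\tau+1$ with $i_{\tau'}=i$. Write $\Pi=\Pi_\tau$, $\Pi'=\Pi_{\tau'}$, and $Q=Q_u(S)$. For each value $\pi'$ of $\Pi'$, let $\varphi_{\pi'}\ge0$ be bounded and Borel, and put $\rho_{\pi'}=\varphi_{\pi'}\mu$. Define*
$$\xi=\frac{a_{i,\Pi}(S)}{\tilde a_{i,\Pi}(Q)},\qquad 
\Lambda=\frac{\varphi_{\Pi'}(S)}{\ell_\Pi(S)}\cdot\frac{\nu_\Pi(Q)\,q_Q(X_i,Y_i)}{g_{\rho_{\Pi'}|_Q}(X_i,Y_i)},$$
*with $\Lambda=0$ when $\varphi_{\Pi'}(S)=0$. Then*
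$$\mathbb E\,\xi^{-1}\le1,\qquad\mathbb E[\xi\Lambda]\le1,\qquad\mathbb E\sqrt\Lambda\le1.$$

*Proof.* Drop the index $i$. If $P_\pi>0$, then $\alpha_\pi>0$ on a set of pairs $(X,y)$ of positive measure, so $\tilde a_\pi(Q)>0$. On the event $\{\Pi'=\pi',\,S\in Q,\,\varphi_{\pi'}(S)>0\}$, the law of $(X,S)$ is absolutely continuous relative to the product of Gaussian measure and $\rho_{\pi'}|_Q$. The projection density in $\Lambda$ is thus almost surely positive and finite there. Both variables are well defined.

By (5) and (4),
$$\mathbb E\,\xi^{-1}\le\int\sum_\pi\tilde a_\pi(Q_u(z))\,b_\pi(z)\,\mu(dz)=1.$$
For the second bound, substitute $\ell_\pi=a_\pi b_\pi/P_\pi$ to get
$$\xi\Lambda=\frac{P_\Pi\,\nu_\Pi(Q)}{\tilde a_\Pi(Q)}\cdot\frac{\varphi_{\Pi'}(S)}{b_\Pi(S)}\cdot\frac{q_Q(X,Y)}{g_{\rho_{\Pi'}|_Q}(X,Y)}.$$
For either choice of $\tau'$, the extensions $\pi'$ of $\pi$ satisfy $b_{\pi'}=b_\pi$ and $\sum_{\pi'}\alpha_{\pi'}=\alpha_\pi$. Hence the factor $b$ in (5) cancels, and (10) gives
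$$\begin{aligned}
\mathbb E[\xi\Lambda]&\le\sum_{\pi,Q}\frac{P_\pi\nu_\pi(Q)}{\tilde a_\pi(Q)}\sum_{\pi'}\mathbb E_X\int_Q\frac{\alpha_{\pi'}(X,Xz)\,q_Q(X,Xz)}{g_{\rho_{\pi'}|_Q}(X,Xz)}\,\rho_{\pi'}(dz)\\
&\le\sum_{\pi,Q}P_\pi\nu_\pi(Q)=1.
\end{aligned}$$
The third bound follows from the first two by Cauchy–Schwarz. ∎

## 3 One localization scale for each exponent

In this section every block has $k$ rows, and $r,\kappa_p$ are as in (1). The number of blocks is arbitrary.

**Theorem 3.1 (Information under reuse).** *Let $\mu$ satisfy (3), and let $1\le k<n$. Every protocol with $t$ turns that uses each block at most $p$ times satisfies*
$$I(S;\Pi_t)\le\frac n{\kappa_p}\Big[H(\Pi_t)+C\Big(1+\frac{rt}p\Big)h\Big].\tag{11}$$
*If it has accuracy $\epsilon$ with probability at least $\gamma>0$, then*
$$\log N\ge\kappa_p\log\frac1{5\epsilon}-\frac C\gamma\Big(1+\frac{rt}p\Big)h.\tag{12}$$
*Here $C$ is absolute and $h=d+\log(2+H(\Pi_t))\le d+\log(2+\log N)$.*

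For fixed $d,k,p,\gamma$, a protocol of length at most $\kappa_pL$ has $h=O(\log L)$ as $L\to\infty$. So (12) gives $\log N\ge\kappa_pL-O(t\log L)$.

Section 3.1 defines a potential and compares it with the information. Section 3.2 proves the geometric estimate. Section 3.3 uses it to bound the change in one turn, and Section 3.4 sums the changes.

### 3.1 Maximal cells and reweighted posteriors

Fix a transcript $\pi$ with $P_\pi>0$. For each integer $j$ with $k\le j<n$, define
$$m_{j,\pi}(z)=\max_{u\ge0}\frac{\nu_\pi(Q_u(z))}{R_u^{\,j}},\qquad\varphi_{j,\pi}=\frac{\ell_\pi}{m_{j,\pi}},\qquad\rho_{j,\pi}=\varphi_{j,\pi}\,\mu.$$
The term at level zero is $2^{-j}$. By (3), the term at a level $u\ge1$ is at most $5^nR_u/P_\pi$. The maximum is therefore attained, and the first maximizing level is a Borel function satisfying
$$J_{j,\pi}(z)\le1+\log_2(10^n/P_\pi).\tag{13}$$

On a level-$u$ cell $Q$ we have $m_{j,\pi}\ge\nu_\pi(Q)R_u^{-j}$. We also have $\rho_{j,\pi}\le2^n\mu/P_\pi$. Together with (3), these facts give
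$$\rho_{j,\pi}(Q)\le R_u^{\,j}\min\{1,\,10^nR_u/P_\pi\}.\tag{14}$$

The potential is
$$\Phi_\tau=\sum_{j=k}^{n-1}\log\varphi_{j,\Pi_\tau}(S).$$

**Lemma 3.2 (Initial and final values).** *We have $\Phi_0\le rd$ and*
$$\frac{r(r+1)}{2n}\,\imath_t\le\Phi_t+\mathcal E(r).\tag{15}$$

*Proof.* The first claim follows from $\imath_0=0$ and $m_{j,\pi}\ge2^{-j}$.

Now take $\pi=\Pi_t$, $J=J_{j,\pi}(S)$, and $Q=Q_J(S)$. Since $\nu_\pi(Q)\le1$ and $\mu(Q)\le(5R_J)^n$,
$$\log m_{j,\pi}(S)\le\frac jn\log\frac{\nu_\pi(Q)}{R_J^{\,n}}\le\frac jn\log\frac{\nu_\pi(Q)}{\mu(Q)}+j\log5.$$
For every fixed level $u$,
$$\mathbb E\Big[\frac{\nu_{\Pi_t}(Q_u(S))}{\mu(Q_u(S))}\,e^{-\imath_t}\Big]\le\sum_\pi P_\pi\int\frac{\nu_\pi(Q_u(z))}{\mu(Q_u(z))}\,\mu(dz)=1.$$
Lemma 2.1 and (13) give $\log m_{j,\Pi_t}(S)\le(j/n)\imath_t+\mathcal E(1)$. Equivalently,
$$(1-j/n)\,\imath_t\le\log\varphi_{j,\Pi_t}(S)+\mathcal E(1).$$
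Summing over $j$ proves (15). ∎

### 3.2 A mixed projection moment

We use one point from each of the $r$ reweighted measures. The point with exponent $j$ must stay away from an affine span of dimension $j-k$. A tube around that span has mass exponent $j-(j-k)=k$, which equals the number of Gaussian rows. The resulting integral is critical and loses only a logarithm.

**Lemma 3.3 (Different measures at different scales).** *Fix $\pi$ with $P_\pi>0$, a point $z$ of the unit ball, and arbitrary levels $u_k,\dots,u_{n-1}$. Let $\lambda_j$ be the restriction of $\rho_{j,\pi}$ to $Q_{u_j}(z)$. Then*
$$\mathbb E_X\prod_{j=k}^{n-1}R_{u_j}^{\,k-j}\,g_{\lambda_j}(X,Xz)\le\Theta_\pi^{\,r},\qquad\Theta_\pi=C^d\big(1+\log(1/P_\pi)\big).\tag{16}$$

*Proof.* Fix $j$, write $u=u_j$, and let $E$ be an affine subspace through $z$ of dimension $j-k$. The projection of $Q_u(z)$ onto $E$ lies in $E\cap B(z,R_u)$. For $v\ge u$, this set is covered by $(3R_u/R_v)^{j-k}$ balls of radius $R_v$. The concentric balls of radius $2R_v$ cover all points of $Q_u(z)$ within distance $R_v$ of $E$.

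Each of these balls meets at most $\omega_d(3\sqrt d)^d\le C^d$ cells of level $v$, by volume comparison. Thus (14) gives
$$\lambda_j\{y:\operatorname{dist}(y,E)\le R_v\}\le C^dR_u^{\,j-k}R_v^{\,k}\min\{1,10^nR_v/P_\pi\}.$$
In particular, $\lambda_j(E)=0$. Every point of $Q_u(z)$ is within $R_u$ of $E$, so summing over dyadic shells yields
$$\int\operatorname{dist}(y,E)^{-k}\,\lambda_j(dy)\le C^dR_u^{\,j-k}\sum_{v\ge0}\min\{1,10^nR_v/P_\pi\}\le\Theta_\pi R_u^{\,j-k}.\tag{17}$$

For points $y_k,\dots,y_{n-1}$, let $V$ be the $r$-dimensional volume of the parallelepiped spanned by the vectors $y_j-z$. Gram–Schmidt gives
$$V=\prod_{j=k}^{n-1}\operatorname{dist}\big(y_j,\operatorname{aff}(z,y_k,\dots,y_{j-1})\big).$$
This is positive for $\prod_j\lambda_j$-almost every tuple. For such a tuple, the $r$ inner products of one Gaussian row with the vectors $y_j-z$ have joint density at most $1/V$. Independence of the rows and Tonelli's theorem now give, for every $m$,
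$$\mathbb E_X\prod_j\Big[(m/2)^k\lambda_j\{y:\|X(y-z)\|_\infty\le1/m\}\Big]\le\int V^{-k}\prod_j\lambda_j(dy_j).$$
Integrate $y_{n-1},\dots,y_k$ in this order, using (17). The right side is at most $\prod_j\Theta_\pi R_{u_j}^{j-k}$. Fatou's lemma as $m\to\infty$ proves (16). ∎

### 3.3 The change in one turn

**Lemma 3.4 (One turn).** *For $1\le\tau\le t$,*
$$\Phi_\tau-\Phi_{\tau-1}\le D_{i_\tau,\tau}+\mathcal E(r).$$

*Proof.* Write $\Pi=\Pi_{\tau-1}$ and $\Pi'=\Pi_\tau$. Let $(X,Y)$ be the speaker's data, and put $D=D_{i_\tau,\tau}$.

Fix $j$. We select a cell using the *old* posterior: put $J=J_{j,\Pi}(S)$ and $Q=Q_J(S)$. We project the *new* reweighted posterior restricted to this cell, and put
$$F_j=R_J^{\,k-j}\,g_{\rho_{j,\Pi'}|_Q}(X,Y).$$
For each fixed level $u$, let $\Lambda_u$ be the variable in Lemma 2.3 with $\varphi_{\pi'}=\varphi_{j,\pi'}$. Apply Lemma 2.1 to the variables $\sqrt{\Lambda_u}$. By (13), this gives $\log\Lambda_J\le\mathcal E(1)$.

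At the maximizing level, $\nu_\Pi(Q)/\ell_\Pi(S)=R_J^{\,j}/\varphi_{j,\Pi}(S)$. Since $\|S-c_Q\|\le R_J$, we also have
$$q_Q(X,Y)\ge R_J^{-k}\exp(-k-\|X\|_{\rm op}^2/2).$$
Substitution in the definition of $\Lambda_J$ gives
$$\log\frac{\varphi_{j,\Pi'}(S)}{\varphi_{j,\Pi}(S)}\le\log\Lambda_J+\log F_j+k+\tfrac12\|X\|_{\rm op}^2\le\log F_j+\mathcal E(1).$$
The last step uses only the unconditional bound $\mathbb E\|X\|_{\rm op}^2\le Cd$. Summing over $j$ yields
$$\Phi_\tau-\Phi_{\tau-1}\le\log\prod_jF_j+\mathcal E(r).$$

Now condition on $(S,\Pi')$. This fixes all $r$ cells and all $r$ measures, and $X$ has density $e^D$ relative to Gaussian measure. Lemma 3.3 therefore gives
$$\mathbb E\Big[\Theta_{\Pi'}^{-r}\,e^{-D}\prod_jF_j\Big]\le1.$$
By (6), $\log\prod_jF_j\le D+r\log\Theta_{\Pi'}+\mathcal E(1)$. Jensen's inequality gives $\mathbb E\log\Theta_{\Pi'}\le Ch$, which completes the proof. ∎

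### 3.4 Summing the charges

*Proof of Theorem 3.1.* Lemmas 3.2 and 3.4 give
$$\frac{r(r+1)}{2n}\,\imath_t\le\sum_{\tau=1}^tD_{i_\tau,\tau}+\mathcal E(rt).$$
Divide by $p$ and combine with (7):
$$\frac{\kappa_p}n\,\imath_t\le\log\frac1{P_{\Pi_t}}+\mathcal E(1+rt/p).$$
Taking expectations proves (11).

For (12), apply (8) and (9) to the same inequality, noting that $\kappa_p/n\le1+r/p$. We obtain
$$\kappa_p\log\frac1{5\epsilon}\le\log N+\mathcal E(1+rt/p)\quad\text{on }\Omega.$$
Both main terms are constants, so (12) follows. ∎

## 4 Elimination and refinement attain the coefficient

We now construct protocols that match Theorem 3.1. Their guarantees hold for each fixed signal, and hence under any prior on the stated set.

**Theorem 4.1 (Matching protocols).** *Fix $d$, $p$, $1\le k<n$, and $0<\gamma<1$. Let $0<\epsilon<1$. Implied constants may depend on the fixed parameters.*

*(a) Let $n=d$. There is a protocol in which $r+1$ blocks speak in order for $p$ rounds, with length at most $\kappa_pL+O(1)$. It has accuracy $\epsilon$ with probability at least $\gamma$ for every signal in the unit ball.*

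*(b) Let $n=d-1$, and fix an integer $m\ge1$. There is a protocol with at most $d+mp(r+1)$ turns, using each block at most $p$ times, with length at most $(\kappa_p+d^2/m)L+O_m(1)$. It has accuracy $\epsilon$ with probability at least $\gamma$ for every unit signal.*

### 4.1 A rounded triangular system

**Lemma 4.2 (Elimination followed by refinement).** *Split the rows and columns of a $d\times d$ matrix $G$ into consecutive groups of sizes $k_1,\dots,k_s$. Let holder $i$ know the $i$th row group $G_i$ and the vector $G_iS$. Let $\mathcal K$ be a compact set of matrices whose $s$ leading block submatrices are invertible.*

*There is $\Gamma\ge2$ with the following property. Suppose $G\in\mathcal K$ and $0<\delta\le1/\Gamma$, and a public estimate is known to be within $\eta$ of $S$. Then $p$ rounds produce a public estimate within $(\Gamma\delta)^p\eta$ of $S$. The holders send $\sum_{i<l}k_ik_l$ coefficients in the first round and $d$ residuals in every round. Each number has at most $\Gamma/\delta$ possible values.*

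*Proof.* In the first round, the holders publish the row groups $\widehat U_i$ of a block upper triangular matrix $\widehat U$ with identity diagonal blocks. Holder $i$ uses the earlier published rows to clear the first $i-1$ column groups of $G_i$, and then normalizes the pivot block. This gives
$$G_i=\sum_{l<i}K_{il}\widehat U_l+K_{ii}U_i.\tag{18}$$
It obtains $\widehat U_i$ by rounding the entries of $U_i$ to the right of the identity block to multiples of $\delta$.

Without rounding, this is block LU factorization, and every pivot is invertible on $\mathcal K$. Each step is continuous in $G$ and the earlier rows while its pivot is invertible. By compactness and induction on $i$, the pivots remain invertible for all sufficiently small $\delta$. For the same reason, $K_{il}$, $K_{ii}^{-1}$, $\widehat U$, and $\widehat U^{-1}$ are uniformly bounded. Implied constants in this proof depend only on $\mathcal K$ and the group sizes.

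Suppose a round begins with the public estimate $z$ and the bound $\|e\|\le\eta$, where $e=S-z$. Holder $i$ knows $G_ie$. It computes
$$v_i=K_{ii}^{-1}\Big(G_ie-\sum_{l<i}K_{il}\widehat v_l\Big)$$
and publishes $\widehat v_i$, obtained by rounding each entry to a multiple of $\delta\eta$. In the first round this is sent together with $\widehat U_i$. By (18),
$$v_i-\widehat U_ie=(U_i-\widehat U_i)e-\sum_{l<i}K_{ii}^{-1}K_{il}\big(\widehat v_l-\widehat U_le\big).$$
Induction on $i$ gives $\widehat v-\widehat Ue=O(\delta\eta)$. In particular $\widehat v=O(\eta)$, so every transmitted number has $O(1/\delta)$ possible values. The new estimate $z+\widehat U^{-1}\widehat v$ has error $O(\delta\eta)$. Choose $\Gamma$ to dominate these constants, and repeat for $p$ rounds. ∎

Outside $\mathcal K$, a holder sends a default value whenever a pivot is singular or a number is out of range. The rules are then Borel and have the stated alphabets everywhere.

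We will use two further features of the proof. First, if the last few columns vanish in $G_1,\dots,G_i$, they vanish in $\widehat U_i$ and need not be sent. Second, $\widehat v_1$ may be replaced by any vector within $4\delta\eta$ of $\widehat U_1e$; we take $\Gamma$ large enough to allow this.

### 4.2 The ball and the sphere

*Proof of Theorem 4.1.* For (a), each of the first $r$ blocks chooses a unit vector in $\mathbb R^k$ orthogonal to its last $k-1$ columns, as a Borel function of those columns. The corresponding combination of its equations is standard Gaussian in the first $r+1$ coordinates and zero elsewhere. The last block keeps all its $k$ rows.

These rows form a square matrix with groups of sizes $1,\dots,1,k$. Its leading block submatrices are almost surely invertible, so it belongs with probability at least $\gamma$ to a compact set $\mathcal K$ as in Lemma 4.2. Start from the estimate zero with $\eta=1$, and take $\delta=\epsilon^{1/p}/\Gamma$.

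For $i\le r$, row $i$ of $\widehat U$ has $r+1-i$ entries to be sent. The last group has none. The length is therefore at most
$$\Big(\frac{r(r+1)}2+pn\Big)\log\frac\Gamma\delta=\kappa_pL+O(1).$$

For (b), the constraint $\|S\|=1$ will supply one equation without communication. We use an initial stage followed by $m$ main stages. Each stage has its own blocks and has failure probability at most $(1-\gamma)/(m+1)$. Put $\delta=\epsilon^{1/(mp)}/\Gamma$, where $\Gamma$ is the constant for the main stages described below.

The initial stage applies (a) in $\mathbb R^d$, with one round, to reach accuracy $\delta$. It uses at most $d$ turns and has length at most $d^2\log(1/\delta)+O_m(1)$.

At the start of a main stage, let $w$ be the current estimate divided by its norm. Then $\|S-w\|\le2\delta$. Choose public orthonormal coordinates whose first vector is $w$. The new blocks are still standard Gaussian in these coordinates. Form a square system from three parts: the public row $w^{\mathsf T}$, then $r$ rows obtained by eliminating the last $k-1$ coordinates, and then one whole block. It has $1+r+k=d$ rows, and its leading block submatrices are almost surely invertible. Its law in the chosen coordinates is the same at every stage.

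During the stage, the estimate $z$ has error $e$ with $\|e\|\le\eta\le\delta$, so $\|z-w\|\le3\delta$. Everyone can compute $\widehat v_1=(1-\|z\|^2)/2$. Since $\|z+e\|=1$,
$$|\widehat v_1-\langle w,e\rangle|=\big|\langle z-w,e\rangle+\tfrac12\|e\|^2\big|\le4\delta\eta.$$
Thus the first row needs no message. The other rows send $r(r+1)/2$ coefficients once and $n$ residuals in each round.

The stage multiplies the error bound by $(\Gamma\delta)^p=\epsilon^{1/m}$, and it has length at most $\kappa_pL/m+O_m(1)$. Adding the $m+1$ stages proves (b). ∎

The coefficient in the information bound (11) is also optimal for each of the three priors. Data processing to the success event, together with (3), gives
$$I(S;\Pi_t)\ge\mathbb P(\Omega)\,n\log\frac1{5\epsilon}-\log2.\tag{19}$$
Apply this to the protocols above. Let $\epsilon\to0$ first, and then let $\gamma\to1$ and $m\to\infty$. The ratio of information to transcript entropy tends to $n/\kappa_p$.

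## 5 Square systems and a pairwise telescoping sum

The protocols of Section 4 use spare rows to eliminate coordinates privately. A square system has no spare rows. Here we follow the contribution of each block separately and obtain one telescoping sum for each pair of blocks.

**Theorem 5.1 (Every partition of a square system).** *Fix $s\ge2$, positive integers $k_1,\dots,k_s$ with sum $d$, an integer $p\ge1$, and $0<\gamma<1$. Let $S$ be uniform in the unit ball of $\mathbb R^d$, and let the blocks speak in the order $1,\dots,s$ for $p$ rounds. As $\epsilon\to0$, the least length that gives accuracy $\epsilon$ with probability at least $\gamma$ is*
$$\Big(d+\frac1p\sum_{i<l}k_ik_l\Big)L+O(\log L).$$

In this section constants may depend on $d$ and $p$, and we write $\mathcal E$ for $\mathcal E(1)$. We use the following consequence of the functional Busemann–Straus–Grinberg inequality [6, Theorem 1.2]. If $1\le k<d$, $f\ge0$ is bounded and integrable on $\mathbb R^d$, and $E$ is a uniformly random subspace of codimension $k$, then
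$$\mathbb E\Big(\int_Ef\Big)^d\le\frac{\omega_{d-k}^{\,d}}{\omega_d^{\,d-k}}\,\|f\|_\infty^k\,\|f\|_1^{d-k}.\tag{20}$$

### 5.1 The contribution of one block

Only the level-zero cell is needed, so we omit it from $\tilde a$ and $q$. Put
$$x_{i,\tau}=\log\frac{a_{i,\Pi_\tau}(S)}{\tilde a_{i,\Pi_\tau}}.$$
This variable starts at zero and changes only when block $i$ speaks.

**Lemma 5.2 (Three comparisons).** *For every $i$ and $\tau$,*
$$\imath_\tau\le\sum_lx_{l,\tau}+\mathcal E,\tag{21}$$
$$d\,x_{i,\tau}\le k_i\,\imath_\tau+D_{i,\tau}+\mathcal E,\tag{22}$$
$$k_iL\le x_{i,t}+\mathcal E\quad\text{on }\Omega.\tag{23}$$

*Proof.* We have $\exp(\imath_\tau-\sum_lx_{l,\tau})=\prod_l\tilde a_{l,\Pi_\tau}/P_{\Pi_\tau}$. This has mean at most one by the first identity in (4). Hence (6) proves (21).

For (22), let $\rho^v_\pi$ be the restriction of $\nu_\pi$ to $\{\ell_\pi\le2^v\}$, for each integer $v\ge0$. Its Lebesgue density $f^v_\pi$ has integral at most one and is bounded by $2^v/\omega_d$. Apply Lemma 2.3 with $\tau'=\tau$ and $u=0$. Its second conclusion reads
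$$\mathbb E\Big[\mathbf 1\{\ell_{\Pi_\tau}(S)\le2^v\}\,\frac{e^{x_{i,\tau}}\,q(X_i,Y_i)}{g_{\rho^v_{\Pi_\tau}}(X_i,Y_i)}\Big]\le1.$$
Let $V$ be the least $v\ge0$ for which the indicator equals one. Then $V\le1+\log_2(1/P_{\Pi_\tau})$, so Lemma 2.1 applies. Since $-\log q(X_i,Y_i)$ is nonnegative and has bounded mean,
$$x_{i,\tau}\le\log g_{\rho^V_{\Pi_\tau}}(X_i,Y_i)+\mathcal E.$$

Put $F=\int_{S+\ker X_i}f^V_{\Pi_\tau}$. By Fubini's theorem, the projection density in the last display equals $\det(X_iX_i^{\mathsf T})^{-1/2}F$ almost surely. The determinant is a product of chi-square variables, so its logarithm is integrable. Thus $x_{i,\tau}\le\log F+\mathcal E$.

Condition on $(S,\Pi_\tau)$, which fixes $V$. Applying (20) to a translate of $f^V_{\Pi_\tau}$ gives
$$\mathbb E\big[F^d\,e^{-D_{i,\tau}}\,2^{-k_iV}\big]\le C.$$
Hence $d\log F\le D_{i,\tau}+k_iV\log2+\mathcal E$. Finally, $V\log2\le(\imath_\tau)_++\log2\le\imath_\tau+\mathcal E$, because $\mathbb Ee^{-\imath_\tau}\le1$. This proves (22).

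For (23), formula (5) gives
$$\mathbb E[\mathbf 1_\Omega e^{-x_{i,t}}]\le\int\sum_\pi\mathbf 1\{\|\widehat S(\pi)-z\|\le\epsilon\}\,\tilde a_{i,\pi}\,b_{i,\pi}(z)\,\mu(dz).$$
The right side is the success probability when block $i$ receives artificial labels independent of the signal. Fix the other matrices, which together have rank $d-k_i$. The law of the output is then constant on each of their $k_i$-dimensional fibers. An $\epsilon$-ball meets such a fiber in volume at most $\omega_{k_i}\epsilon^{k_i}$. The success probability is therefore at most $\omega_{k_i}\omega_{d-k_i}\epsilon^{k_i}/\omega_d$, and (6) proves (23). ∎

### 5.2 Cancellation between pairs

*Proof of Theorem 5.1.* The upper bound follows from Lemma 4.2, applied to the stacked Gaussian matrix with $\delta=\epsilon^{1/p}/\Gamma$.

For the lower bound, combine (21) and (22). Since $d=\sum_lk_l$,
$$\sum_{l\ne i}k_ik_l\Big(\frac{x_{i,\tau}}{k_i}-\frac{x_{l,\tau}}{k_l}\Big)\le D_{i,\tau}+\mathcal E.$$
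Sum this inequality over all turns, with $i$ equal to the speaker. Let $\theta_i^v$ be the value of $x_{i,\tau}/k_i$ after the $v$th turn of block $i$, with $\theta_i^0=0$. In round $v$, a pair $i<l$ contributes
$$k_ik_l\big[(\theta_i^v-\theta_l^{v-1})+(\theta_l^v-\theta_i^v)\big]=k_ik_l\,(\theta_l^v-\theta_l^{v-1}).$$
Its total contribution is $k_ik_l\theta_l^p=k_ix_{l,t}$. By (23),
$$L\sum_{i<l}k_ik_l\le\sum_\tau D_{i_\tau,\tau}+\mathcal E\quad\text{on }\Omega.$$
Divide by $p$ and apply the three inequalities of Lemma 2.2 with $n=d$:
$$\Big(d+\frac1p\sum_{i<l}k_ik_l\Big)L\le\log N+\frac{Ch}\gamma.$$
If $\log N$ is smaller than the left side, then $h=O(\log L)$. This proves the theorem. ∎

We have not determined the coefficient for an overdetermined system with fewer than $r+1$ blocks of size $k$. Theorem 3.1 still gives a lower bound in that range.

## 6 Information growth with messages of quadratic length

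We return to the parameters of [12, Theorem 3.2]. The dimension now grows, and each message has a fixed budget.

**Theorem 6.1 (The growth law).** *Fix $A>0$. Take the cube prior, $n=d-1$, and $k=\lfloor n/16\rfloor$. Let $\mathcal I(t,p)$ be the supremum of $I(S;\Pi_t)$ over protocols that use each block at most $p$ times and whose messages have at most $\exp(Ad^2)$ values. If $d\ge d_0(A)$, $400\le t\le e^{\sqrt d}$, and $1\le p\le t$, then*
$$c_A\,dt\min\{p,d\}\le\mathcal I(t,p)\le C_A\,dt\min\{p,d\}.$$

### 6.1 Describing the rows and then reusing them

*Proof.* We have $H(\Pi_t)\le Ad^2t$. For large $d$, this gives $h\le2d$. Also $n/\kappa_p\le Cp/d$ and $1+rt/p\le2dt/p$. Theorem 3.1 therefore gives $I(S;\Pi_t)\le C(Ap+1)dt$. Together with $I(S;\Pi_t)\le H(\Pi_t)$, this proves the upper bound.

For the lower bound, note that (19) gives $I(S;\Pi_t)\ge cdL$ whenever $L\ge4$ and the success probability is at least $1/2$. We give two protocols. Both keep a public estimate $z$ and a public bound $\eta$ on the norm of $e=S-z$, starting from $z=0$ and $\eta=1$.

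The first is a rounded block Kaczmarz iteration, with a new block at each turn. The speaker computes the projection of $e$ onto its row space. It publishes the nearest point of an $\eta/100$-net of $B(0,\eta)$, and this point is added to $z$. The net can be chosen with at most $201^d\le e^{Ad^2}$ points.

The row space is independent of $e$. By chi-square concentration, the projection has squared norm at least $\|e\|^2/20$, except with probability $e^{-cd}$. In that case the new error is at most
$$\big(\sqrt{19/20}+1/100\big)\eta\le0.99\,\eta.$$
All $t$ steps succeed with probability at least $1/2$. This gives $L\ge t/100\ge4$, and hence $\mathcal I(t,p)\ge cdt$.

Put $m=\lfloor\min\{p,d\}/64\rfloor$. If $Am<14$, then $\min\{p,d\}$ is bounded in terms of $A$, and the first protocol suffices. Assume from now on that $Am\ge14$, and put $\delta=7e^{-Am}$.

The second protocol works with groups of 32 blocks. The stacked matrix $G$ of a group has between $1.9d$ and $2d$ rows. Except with probability $e^{-cd}$, its singular values lie in $[\sqrt d/4,\,3\sqrt d]$ [16, Corollary 5.35].

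Each block spends its first $m$ turns describing its matrix. By volume comparison, the operator-norm ball of radius $3\sqrt d$ in $\mathbb R^{k\times d}$ has a $\delta\sqrt d$-net with at most $(7/\delta)^{kd}=e^{Amkd}$ points. The index of a nearest point fits into $m$ permitted messages. The published stack $\widehat G$ satisfies
$$\|\widehat G-G\|_{\rm op}\le6\delta\sqrt d,\qquad\sigma_{\min}(\widehat G)\ge\sqrt d/8.$$

The group then performs $m$ rounds of refinement. In each round, block $i$ publishes $X_ie$ to within $\delta\sqrt d\,\eta$. This needs at most $(7/\delta)^k=e^{Amk}\le e^{Ad^2}$ values, since $m\le d$. The stacked message $\widehat v$ satisfies $\|\widehat v-\widehat Ge\|\le12\delta\sqrt d\,\eta$. Add to $z$ the least-squares solution of $\widehat Gx=\widehat v$. The new error is at most
$$96\,\delta\eta\le e^{-Am/2}\eta.$$

A group thus takes $64m\le t$ turns, uses each of its blocks $2m\le p$ times, and multiplies the error bound by $e^{-Am^2/2}$. Run $\lfloor t/(64m)\rfloor\ge t/(128m)$ independent groups, and fill any remaining turns with constant messages. With probability at least $1/2$, every group succeeds, and then
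$$L\ge Amt/256\ge4.$$
Since $m\ge\min\{p,d\}/128$, this proves the lower bound. ∎

For $p=t\le d$, one group of 32 blocks already reveals $\Omega_A(dt^2)$ nats once $t$ is large in terms of $A$.

The first protocol also shows why (12) must involve the number of turns. For $4\le L\le d$, it reaches accuracy $\epsilon$ in $O(L)$ turns with length $O(dL)$, whereas $\kappa_1L$ has order $d^2L$.

For $p=1$, Theorem 3.1 supplies the sharp coefficient $n/\kappa_1\sim512/(225n)$ of the message length at this block size. It does not contain all of [12, Theorem 3.2]. That theorem also accounts for revealed cells, and its error has no $\log H(\Pi_t)$ term.

### 6.2 Application to learners with several passes

Consider a learner that reads the same $T$ Gaussian rows and exact labels $p$ times, in the same order. It has Borel transition rules, keeps one of $2^M$ states between observations, and computes its estimate from its last state.

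**Corollary 6.2.** *Let $d$ be sufficiently large and $0<\epsilon\le1/10$. If such a learner has accuracy $\epsilon$ with probability at least $2/3$ for a uniform spherical signal, then*
$$pT\Big(1+\frac{pM}{d^2}\Big)\ge c\,d\log(1/\epsilon).$$

*Proof.* Even an estimator that keeps all the data needs $T>d/4$ for this guarantee [12, Lemma 2.3 and the paragraph after it]. Divide the rows into blocks of size $k=\lfloor n/2\rfloor$, padding the last block with unused rows. Publish the learner's state after every block of every pass. This is a protocol with
$$t=p\lceil T/k\rceil\le CpT/d,\qquad H(\Pi_t)\le tM,$$
and each block is used $p$ times.

By (19), $I(S;\Pi_t)\ge cdL$. The same inequality holds for the last state alone, so $M\ge cdL$. We may assume $pT<dL$, since otherwise there is nothing to prove. Then $t\le CL\le CM$, and
$$h\le C(d+\log(2+M))\le C(d+M/d).$$
Theorem 3.1 now gives $cdL\le Ct(d+pM/d)$. Substituting the bound on $t$ proves the corollary. ∎

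When $pM\le d^2$, the total number of observations read must therefore be $\Omega(dL)$, whether or not they are new. When $T=O(d)$ and $M=O(d^2)$, the learner needs $\Omega(\sqrt L)$ passes. We do not know whether this last bound is optimal for learners, since the protocol of Theorem 6.1 keeps its earlier messages.
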